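\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gam}{\mathrm{Gam}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oF}{\overline{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}

\title{Exact Variational Approximation Error in\\ Non-negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Bayesian non-negative matrix factorization (VBNMF) replaces the posterior of a Poisson--gamma model by a product distribution. Its error is the gap between the variational and the Bayesian free energy, for which only lower bounds have been proposed. In this paper, we determine the gap as the sample size $n$ grows. For all hyperparameters and almost every true factorization, we find the exact coefficient of $\log n$ and, off one critical surface, that of $\log\log n$. The remainder is bounded in probability. The main step expresses the variational free energy through a sparsest factorization of the true matrix. This corrects the formula on which the earlier lower bounds rest, and it shows that those bounds can fail. We also find the leading error of the best entrywise independent approximation for all hyperparameters, and that of the best approximation with independent factor matrices for shape parameters at least one.
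\end{abstract}

\section{Introduction}
\subsection{Algorithms for Non-negative Matrix Factorization}
Non-negative matrix factorization (NMF) \cite{Paatero,Lee} describes data through a product $UV$ of non-negative matrices. For count data, Cemgil \cite{Cemgil} combined a Poisson likelihood with gamma priors and derived two algorithms. The Gibbs sampler targets the posterior itself. The variational Bayesian algorithm (VBNMF) is cheaper, but it searches only among product distributions. It therefore returns a variational free energy $\oF_n$ that exceeds the Bayesian free energy $F_n$. The difference is a Kullback--Leibler (KL) divergence, called the variational approximation error.

\subsection{Learning Theory of Bayesian and Variational Inference}
In a singular model, the coefficient of $\log n$ in $F_n$ is the real log canonical threshold (RLCT) $\lambda$ \cite{WatanabeBook}. Aoyagi and Watanabe \cite{AW} computed it for matrix factorization without sign constraints, and Hayashi and Watanabe \cite{HW} bounded it for NMF with a positive prior.

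Consider $M\times N$ data, inner dimension $H$, true non-negative rank $r$, and gamma priors with shapes $\phi_U,\phi_V$. Put $\alpha=\min\{M\phi_U,N\phi_V\}$. Hayashi \cite{Hayashi} proved $2\lambda\le r(M+N-1)+(H-r)\alpha$. Recently, Hayashi, Maeda and Esaki \cite{HME} sharpened this to
\begin{equation}\label{eq:HME}
2\lambda\le r(M+N-r)+(H-r)\alpha .
\end{equation}
Both papers obtain a lower bound for $\oF_n-F_n$ by subtraction from a formula for $\oF_n$ attributed to Kohjima and Watanabe \cite{KW}.

Variational free energies have also been analyzed for normal mixtures \cite{KWatanabe}, linear neural networks \cite{NW}, and latent Dirichlet allocation \cite{LDA}. In the last model, counts of non-zero entries and thresholds for the hyperparameters already play a role. Mean-field inference recovers the RLCT when the model is written in normal crossing coordinates \cite{BPP}, but the entries of $U$ and $V$ are not such coordinates.

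\subsection{Rest of the Paper}
In this paper, we replace the lower bounds by equalities. For example, if $\phi_U,\phi_V\ge1/2$, then for almost every true factorization
\[
\frac{\oF_n-F_n}{\log n}\longrightarrow
\frac12\Big[r^2+(H-r)\min\{2\alpha,M+N\}-\min\{(H-r)\alpha,\rho\}\Big]
\]
in probability, where $\rho$ is the integer in \eqref{eq:rho} below. For smaller shapes, the limit depends on the sparsest factorizations of the true matrix. These results cannot be obtained by improving \eqref{eq:HME} alone, because the formula for $\oF_n$ used in \cite{Hayashi,HME} is too large whenever $H>r$ and $\alpha<(M+N)/2$. We derive the correct one, and we also treat two richer variational families.

Section 2 describes the inference frameworks. Section 3 states the Main Theorems and outlines their proofs. Section 4 discusses their consequences, and Section 5 concludes. The appendices contain the full proofs.

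\section{Inference Frameworks}
\subsection{Framework of Bayesian Inference}
Let $1\le r\le\min\{M,N,H\}$. A \emph{truth} is a pair $(U_0,V_0)$ of entrywise positive matrices, of sizes $M\times r$ and $r\times N$, whose product $A=U_0V_0$ has non-negative rank $r$. This is the setting of \cite{Hayashi}, where $r$ is written $H_0$. ``Almost every'' refers to Lebesgue measure on positive pairs; almost every truth has $\rank A=r$.

The data $X_1,\dots,X_n$ are independent matrices with independent Poisson entries of means $A_{ij}$. The model $p(X|U,V)$ has means $(UV)_{ij}$, where $U=(u_{ik})$ is $M\times H$ and $V=(v_{kj})$ is $H\times N$. We call the $k$th column of $U$, together with the $k$th row of $V$, the $k$th \emph{component}. Under the prior $\varphi$, all entries are independent, with
\[
u_{ik}\sim\Gam(\phi_U,\theta_U),\qquad v_{kj}\sim\Gam(\phi_V,\theta_V).
\]
The shapes $\phi_U,\phi_V$ and the rates $\theta_U,\theta_V$ are arbitrary fixed positive numbers. We write $\psi$ for the posterior, and
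\[
F_n=-\log\int\prod_{l=1}^np(X_l|U,V)\,d\varphi,\qquad
nS_n=-\sum_{l=1}^n\log p(X_l|U_0,V_0).
\]

\begin{defi}[{\bf RLCT of NMF} \cite{Hayashi}]
Let $R$ be sufficiently large. The RLCT $\lambda$ and its multiplicity $m$ are defined by letting $-\lambda$ be the largest pole, and $m$ its order, of
\[
\zeta(z)=\int_{[0,R]^{H(M+N)}}\|UV-A\|^{2z}\,d\varphi .
\]
\end{defi}

Throughout, $x_+=\max\{x,0\}$, the symbol $\asymp$ means equality up to constant factors, and
\[
h=H-r,\quad M'=M-r,\quad N'=N-r,\quad d=r(M+N-r),\quad a=M\phi_U,\quad b=N\phi_V .
\]
Thus $\alpha=\min\{a,b\}$. For integers $0\le s\le\min\{h,N'\}$, put
\begin{equation}\label{eq:rho}
g(s)=(h-s)(N'-s)+M's,\qquad \rho=\min_s g(s),
\end{equation}
and let $m_0\in\{1,2\}$ be the number of minimizers. Note that $\rho>0$ exactly when $h,M',N'\ge1$. We use the following result of \cite{AW}, stated in terms of volume.

\begin{thm}[Aoyagi and Watanabe]\label{thm:AW}
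Let $P,Q$ be real matrices of sizes $M'\times h$ and $h\times N'$. In any bounded neighborhood of the origin, the volume of $\{\|PQ\|\le\eps\}$ is $\asymp\eps^{\rho}(\log1/\eps)^{m_0-1}$ as $\eps\to0$.
\end{thm}

\subsection{Variational Bayesian Algorithm}
For a distribution $q$ of $(U,V)$, let
\[
\mathcal F(q)=\KL(q\|\varphi)-\E_q\sum_l\log p(X_l|U,V)=F_n+\KL(q\|\psi).
\]
We consider three variational free energies.
\begin{itemize}
\item The \emph{two-block} free energy $\oF_n^{\,\rm bl}$ is the infimum of $\mathcal F(q)$ over all $q$ under which $U$ and $V$ are independent.
\item The \emph{entrywise} free energy $\oF_n^{\,\rm en}$ is the infimum over all $q$ under which all entries are independent.
\item VBNMF \cite{Cemgil} writes each $(X_l)_{ij}$ as a sum of $H$ hidden Poisson counts with means $u_{ik}v_{kj}$. Let $Z$ denote all these counts. The free energy $\oF_n$ of VBNMF is $F_n$ plus the infimum of the KL divergence from a product $q(U)q(V)q(Z)$ to the joint posterior of $(U,V,Z)$.
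\end{itemize}
The formula quoted from \cite{KW} in \cite[Theorem 2.1]{Hayashi} gives the coefficient of $\log n$ in $\oF_n-nS_n$ as
\begin{equation}\label{eq:old}
\tfrac12r(M+N)+h\min\{a+b,\tfrac12(M+N)\}.
\end{equation}
We do not use \eqref{eq:old}; see Section~\ref{sec:phase}.

\section{Main Theorems and Proof}
\subsection{Main Theorems}
A \emph{factorization of size $l$} is an equality $A=UV$ with non-negative factors of inner dimension $l$, in which $U$ has no zero column and $V$ has no zero row. Let $z(\cdot)$ denote the number of zero entries of a matrix.

\begin{defi}[{\bf Variational learning coefficient}]
Put $\eta_U=(\frac12-\phi_U)_+$, $\eta_V=(\frac12-\phi_V)_+$ and $\kappa=\min\{M\phi_U,N\phi_V,\frac12(M+N)\}$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\phi_U,\phi_V)=\min\Big\{\tfrac12l(M+N)-\eta_Uz(U)-\eta_Vz(V)+(H-l)\kappa\Big\},
\end{equation}
where the minimum is over all factorizations $A=UV$ of size $l\le H$.
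\end{defi}

If $\phi_U,\phi_V\ge1/2$, the zeros play no role and $\Lambda(\phi_U,\phi_V)=\frac12r(M+N)+h\kappa$. Our first theorem gives the three variational free energies.

\begin{thm}\label{thm:VB}\leavevmode
\begin{enumerate}
\item[(a)] For all hyperparameters and almost every truth,
\[
\oF_n=nS_n+\Lambda(\phi_U,\phi_V)\log n+O_p(1).
\]
This holds for every truth if $(\phi_U-\frac12)(\phi_V-\frac12)\ge0$.
\item[(b)] For all hyperparameters and almost every truth,
\[
\oF_n^{\,\rm en}=nS_n+\Lambda(\phi_U/2,\phi_V/2)\log n+O_p(\log\log n).
\]
This holds for every truth if $(\phi_U-1)(\phi_V-1)\ge0$.
\item[(c)] If $\phi_U,\phi_V\ge1$ and $\rank A=r$, then
\[
\oF_n^{\,\rm bl}=nS_n+\tfrac12\big[r(M+N)+h\min\{M,N\}\big]\log n+O_p(\log\log n).
\]
\end{enumerate}
\end{thm}

To pass from free energies to errors, we need the Bayesian side to the same precision.

\begin{thm}\label{thm:Bayes}
Put $\overline\lambda=\frac12[d+\min\{\alpha h,\rho\}]$. Every truth satisfies $\lambda\le\overline\lambda$. Almost every truth satisfies $\lambda=\overline\lambda$ and
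\[
m=\begin{cases}
1&\text{if }\alpha h<\rho\text{ and }a\ne b,\\
h+1&\text{if }\alpha h<\rho\text{ and }a=b,\\
m_0&\text{if }\alpha h>\rho\text{ or }h=0.
\end{cases}
\]
If $\phi_U,\phi_V\ge1$, these equalities hold whenever $\rank A=r$.
\end{thm}

\begin{thm}\label{thm:gap}
For all hyperparameters and almost every truth,
\begin{align*}
\oF_n-F_n&=\big[\Lambda(\phi_U,\phi_V)-\overline\lambda\big]\log n+(m-1)\log\log n+O_p(1),\\
\oF_n^{\,\rm en}-F_n&=\big[\Lambda(\phi_U/2,\phi_V/2)-\overline\lambda\big]\log n+O_p(\log\log n).
\end{align*}
If $\phi_U,\phi_V\ge1/2$, the first coefficient of $\log n$ equals
\[
\underline\lambda=\tfrac12\big[r^2+h\min\{2\alpha,M+N\}-\min\{\alpha h,\rho\}\big],
\]
and $\oF_n-F_n\ge\underline\lambda\log n+O_p(1)$ holds for every truth. If $\phi_U,\phi_V\ge1$ and $\rank A=r$, then both equalities above hold, and
\[
\oF_n^{\,\rm bl}-F_n=\tfrac12\big[r^2+h\min\{M,N\}-\rho\big]\log n+O_p(\log\log n).
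\]
\end{thm}

For equal small shapes, there is also an explicit estimate.

\begin{prop}\label{prop:sparse}
Let $\phi_U=\phi_V=\phi<1/2$. For almost every truth,
\[
\Lambda(\phi,\phi)-\overline\lambda\ge\tfrac12r+\phi\, r(r-1)+\alpha h-\tfrac12\min\{\alpha h,\rho\}.
\]
Equality holds if and only if $A$ has a factorization of size $r$ with $r(r-1)$ zeros. In particular, it holds for $r\le2$.
\end{prop}

\subsection{Lemmas and Sketches of Proofs for Main Theorems}
We use five lemmas, proved in Appendix~\ref{app:lem}. The first extends Watanabe's expansion to the untruncated gamma prior.

\begin{lem}\label{lem:mass}
Let $\mu_A(\eps)=\varphi(\|UV-A\|\le\eps)$. Then $\mu_A(\eps)\asymp\eps^{2\lambda}(\log1/\eps)^{m-1}$ as $\eps\to0$, and
\[
F_n=nS_n+\lambda\log n-(m-1)\log\log n+O_p(1).
\]
\end{lem}

For non-negative $(U,V)$ and a real number $\nu\ge1$, put $x_k=\sum_iu_{ik}$, $y_k=\sum_jv_{kj}$, and
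\[
T_k=1+\nu x_ky_k,\qquad \sigma_{ik}=1+\nu u_{ik}y_k,\qquad \sigma'_{kj}=1+\nu x_kv_{kj}.
\]
Thus $1\le\sigma_{ik},\sigma'_{kj}\le T_k$. Define the penalty
\[
\Psi_\nu(U,V)=\sum_{k=1}^H\Big[\alpha\log\frac{\nu}{T_k}+\frac{M+N}2\log T_k
-\eta_U\sum_i\log\frac{T_k}{\sigma_{ik}}-\eta_V\sum_j\log\frac{T_k}{\sigma'_{kj}}\Big].
\]

\begin{lem}\label{lem:pen}
There are a constant $C$ and a neighborhood of $A$ such that $\Psi_\nu(U,V)\ge\Lambda(\phi_U,\phi_V)\log\nu-C$ whenever $\nu\ge1$ and $UV$ lies in that neighborhood.
\end{lem}

Call a factorization \emph{admissible} if $z(U)=0$ when $\phi_U>1/2$, $z(V)=0$ when $\phi_V>1/2$, and $l=H$ when $\kappa<\alpha$.

\begin{lem}\label{lem:adm}
For almost every truth, an admissible factorization attains the minimum in \eqref{eq:Lambda}. This holds for every truth if $(\phi_U-\frac12)(\phi_V-\frac12)\ge0$.
\end{lem}

The next lemma replaces a product distribution by a product set. Let $\hat A=n^{-1}\sum_lX_l$.

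\begin{lem}\label{lem:rect}
Put $R_n=(\log n)^3$ and $\delta=n^{-1/2}(\log n)^6$. Suppose that $\|\hat A-A\|=O(n^{-1/2})$ and that $q=q(U)q(V)$ satisfies $\mathcal F(q)-nS_n\le O(\log n)$. For large $n$, there are compact sets $\mathcal U,\mathcal V$ of matrices with entries in $[0,R_n]$ such that $\|UV-A\|\le\delta$ on $\mathcal U\times\mathcal V$ and
\[
\mathcal F(q)-nS_n\ge-\log\varphi(\mathcal U\times\mathcal V)-O(1).
\]
If all entries are independent under $q$, then $\mathcal U\times\mathcal V$ is a product of intervals.
\end{lem}

The last lemma is algebraic. Let $\mathcal X$ be the variety of complex pairs $(U,V)$ for which no $r\times r$ minor of $UV$ vanishes.

\begin{lem}\label{lem:jet}
Assume $\rho>0$, and let $p,e_{ik},f_{kj}$ be integers in $[0,D)$. Let $\mathcal J$ be the set of pairs $(U,V)$ over $\mathcal O=\mathbb C[t]/(t^D)$ that lie in $\mathcal X$ modulo $t$ and satisfy
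\[
t^{e_{ik}}\mid u_{ik},\qquad t^{f_{kj}}\mid v_{kj},\qquad t^p\mid\text{every $(r+1)\times(r+1)$ minor of }UV.
\]
Put $e=\sum e_{ik}$, $f=\sum f_{kj}$ and $\bar p=\frac{e}{Mh}+\frac{f}{Nh}$. Then $\codim\mathcal J\ge e+f+\rho\,(p-\bar p)_+$.
\end{lem}

\begin{proof}[Sketch of Proof of Theorem~\ref{thm:VB}]
The optimal distributions in VBNMF are gamma distributions. We expand their divergence from the prior by Stirling's formula, as in \cite{KWatanabe,LDA}. The stationarity equations then bound it below by $\Psi_n$, and Lemma~\ref{lem:pen} applies. For the other two families, Lemma~\ref{lem:rect} reduces the problem to the prior mass of a product set. A box leads to the same penalty with halved shapes, and a general product set is controlled by convex duality. Explicit trial distributions attain all three bounds. The details are in Appendix~\ref{app:VB}.
\end{proof}

\begin{proof}[Sketch of Proof of Theorems~\ref{thm:Bayes} and \ref{thm:gap}]
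Explicit families of factorizations bound $\mu_A$ from below. For the converse, we average $\mu_A$ over matrices of rank $r$, which leaves the probability that $UV$ is close to rank $r$. Lemma~\ref{lem:jet} and a theorem on arc spaces \cite{ELM} bound the contribution of each divisor in a resolution, and the equality cases give $m$. Theorem~\ref{thm:gap} follows by subtraction. The details are in Appendix~\ref{app:Bayes}.
\end{proof}

The proof of Lemma~\ref{lem:jet} uses Strassen's degeneration of matrix multiplication \cite{Strassen}. That its size equals the codimension $\rho$ of $\{PQ=0\}$ was shown in \cite{KMZ}. Arc spaces were applied to factorization without sign constraints in \cite{Arcs}.

\section{Discussion}
\subsection{Application to Model Selection}
Hayashi \cite{Hayashi} proposed estimating $F_n$ by subtracting a multiple of $\log n$ from $\oF_n$. Theorem~\ref{thm:gap} identifies the correction that leaves a bounded error. Suppose that $\phi_U,\phi_V\ge1/2$, and that $\alpha h\ne\rho$ or $h=0$. Then, for almost every truth,
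\[
F_n=\oF_n-\underline\lambda\log n-(m-1)\log\log n+O_p(1),
\]
and both coefficients depend on the truth only through $r$.

The theorem also limits the benefit of a richer variational family. If $\phi_U,\phi_V\ge1$ and $\rank A=r$, every approximation that makes $U$ and $V$ independent has error coefficient at least $r^2/2$, because $\rho\le h\min\{M',N'\}$.

\subsection{Phase Transitions}\label{sec:phase}
Let $h\ge1$ and $\alpha<(M+N)/2$. The true factorization gives $\Lambda(\phi_U,\phi_V)\le\frac12r(M+N)+h\alpha$, which is strictly smaller than \eqref{eq:old}. The reason is that a redundant component can be switched off by shrinking only one of its two vectors to order $1/n$, while the other keeps its prior distribution. This costs $\min\{a,b\}\log n$, whereas shrinking both vectors costs $(a+b)\log n$.

For $h\ge1$, the three inference methods therefore saturate at different values of $\alpha$: Bayesian inference at $\rho/h$, VBNMF at $(M+N)/2$, and entrywise inference at $M+N$. By Theorem~\ref{thm:VB}, introducing the hidden counts has the same effect on the leading coefficient as doubling both shapes.

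\subsection{Example}
Take the setting of the experiment in \cite{Hayashi}: $M=N=4$, $H=2$, $r=1$ and $\phi_U=\phi_V=\phi$. Here $\rho=3$, and $m=2$ in all four cases of Table~\ref{tab}. The lower bound stated in \cite[Theorem 3.3]{Hayashi} fails in the first two cases and is strict in the last two. The upper bounds for $\lambda$ in \cite{Hayashi,HME} are unaffected.

\begin{table}[h]\centering
\caption{Theoretical coefficients of $\log n$ for almost every truth}\label{tab}
\begin{tabular}{|l|c|c|c|c|}\hline
$\phi$ & $1/4$ & $1/2$ & $1$ & $2$\\\hline
RLCT $\lambda$ & $4$ & $9/2$ & $5$ & $5$\\
VBNMF coefficient $\Lambda(\phi,\phi)$ & $5$ & $6$ & $8$ & $8$\\
Formula \eqref{eq:old} & $6$ & $8$ & $8$ & $8$\\\hline
Lower bound for the error stated in \cite{Hayashi} & $2$ & $7/2$ & $5/2$ & $1/2$\\
Exact error of VBNMF & $1$ & $3/2$ & $3$ & $3$\\
Exact entrywise error & $1/2$ & $1/2$ & $1$ & $3$\\
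Exact two-block error & -- & -- & $1$ & $1$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined the leading variational approximation error of NMF for all gamma hyperparameters and almost every truth, both for VBNMF and for entrywise inference. We also determined it for two-block inference with shapes at least one. Three questions are left open: the two-block error for smaller shapes, the multiplicity on the surface $\alpha h=\rho>0$, and the exact error at the exceptional truths.

\appendix
\section{Proofs of the Lemmas}\label{app:lem}
We begin with two remarks used in all the appendices.

First, let $\mathcal R$ be the $d$-dimensional manifold of real $M\times N$ matrices of rank $r$. Multiplication of full-rank factors is a submersion onto $\mathcal R$. Hence excluding a null set of $A\in\mathcal R$ excludes only a null set of truths.

Second, define the convex function
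\[
L_n(W)=n\sum_{i,j}\big[W_{ij}-A_{ij}-\hat A_{ij}\log(W_{ij}/A_{ij})\big].
\]
Then $F_n-nS_n=-\log\int e^{-L_n(UV)}d\varphi$ and $\mathcal F(q)-nS_n=\KL(q\|\varphi)+\E_qL_n(UV)$. Since $\sqrt n\|\hat A-A\|=O_p(1)$, we fix a bound on this quantity and argue deterministically for large $n$. Constants may depend on that bound. Taylor's formula gives
\begin{equation}\label{eq:Lup}
L_n(W)=O(1)\quad\text{if }\|W-A\|=O(n^{-1/2}).
\end{equation}
The inequality $\log x\le2(\sqrt x-1)$ gives $L_n(W)-L_n(\hat A)\ge n\|\sqrt W-\sqrt{\hat A}\|^2$, with entrywise roots. Hence, for all non-negative $W$,
\begin{equation}\label{eq:Llow}
L_n(W)\ge\tfrac n2\|\sqrt W-\sqrt A\|^2-C .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Under $\varphi$, the sums $x_k\sim\Gam(a,\theta_U)$ and $y_k\sim\Gam(b,\theta_V)$ are independent of the normalized vectors of the components. The matrix $UV$ depends on these sums only through $w_k=x_ky_k$, and $\sum_kw_k=\sum_{i,j}(UV)_{ij}$. Given $w_k$, the density of $x_k$ is proportional to $x^{a-b-1}e^{-\theta_Ux-\theta_Vw_k/x}$. For bounded $w_k$, the integral of this function over $[1,2]$ is bounded below, and its integral over $[R,\infty)$ tends to zero uniformly as $R\to\infty$. The same holds for $y_k$. Thus, for a fixed bounded set, all its measurable subsets $B$, and large $R$,
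\begin{equation}\label{eq:trunc}
\varphi(UV\in B)\le2\,\varphi(UV\in B,\ \text{all entries}\le R).
\end{equation}
On the compact cube, the stated order of $\mu_A$ is the usual consequence of resolution of singularities \cite{WatanabeBook}. By \eqref{eq:trunc}, it also holds without truncation.

By \eqref{eq:Lup}, $\int e^{-L_n}d\varphi\ge C^{-1}\mu_A(n^{-1/2})$. By \eqref{eq:Llow}, $L_n(W)\ge C^{-1}n\min\{1,\|W-A\|^2\}-C$. Splitting into shells gives
\[
\int e^{-L_n}d\varphi\le Ce^{-n/C}+C\sum_{1\le j\le\sqrt n/2}e^{-(j-1)^2/C}\mu_A(jn^{-1/2})=O\big(\mu_A(n^{-1/2})\big).
\]
Taking logarithms completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pen}]
Otherwise, there is a sequence with $UV\to A$ and $\Psi_\nu-\Lambda\log\nu\to-\infty$. The non-negative matrices $(u_{ik}v_{kj})_{i,j}$ are bounded, so we may assume that each converges. The non-zero limits have rank one and form a factorization $A=U^*V^*$ of some size $l\le H$.

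Suppose that the $k$th limit is non-zero. Then $T_k\asymp\nu$. The number $u_{ik}y_k$ is the $i$th row sum of the $k$th matrix, so $\sigma_{ik}\asymp\nu$ if $u^*_{ik}>0$. In every case $\sigma_{ik}\ge1$, and the same statements hold for $\sigma'_{kj}$. Together, these $l$ components contribute at least
\[
\big[\tfrac12l(M+N)-\eta_Uz(U^*)-\eta_Vz(V^*)\big]\log\nu-O(1).
\]
Each remaining component contributes at least
\[
\alpha\log(\nu/T_k)+\big(\min\{a,M/2\}+\min\{b,N/2\}\big)\log T_k .
\]
Both coefficients are at least $\kappa$, and $1\le T_k\le C\nu$. This contribution is therefore at least $\kappa\log\nu-O(1)$. Summing gives $\Psi_\nu\ge\Lambda\log\nu-O(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
If one shape is at most $1/2$, then $\kappa=\alpha$. If both are at most $1/2$, every factorization is therefore admissible.

If both shapes are at least $1/2$, then $(U_0,V_0)$ is a minimizer. It is admissible unless $\kappa<\alpha$. In that case $\kappa=(M+N)/2$, and splitting one component into $h+1$ equal positive parts gives an admissible minimizer.

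By symmetry, it remains to treat $\phi_U<1/2<\phi_V$. Let $\Sigma_{l,z}\subset\mathcal R$ consist of the matrices having a factorization of size $l$ with $z(U)=z$. These finitely many sets are semialgebraic, so their boundaries in $\mathcal R$ are null. Let $A$ avoid these boundaries, and let $(l,z)$ come from a minimizer. Write $\mathbf 1$ for the $N\times N$ matrix of ones. For small $\eps>0$, the matrix $A(I+\eps\mathbf 1)^{-1}$ lies in $\Sigma_{l,z}$; let $U'V'$ be a corresponding factorization. Then
\[
A=U'\cdot V'(I+\eps\mathbf 1)
\]
has a positive right factor. It is still a minimizer, since $\eta_V=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
By \eqref{eq:Llow}, $\KL(q\|\varphi)=O(\log n)$ and $\E_q\|\sqrt{UV}-\sqrt A\|^2=O(n^{-1}\log n)$. For every event $B$, the data processing inequality gives
\begin{equation}\label{eq:DPI}
q(B)\log(1/\varphi(B))\le\KL(q\|\varphi)+\log2 .
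\end{equation}
The event that some entry exceeds $R_n$ has prior mass at most $e^{-R_n/C}$, and hence $q$-mass $O((\log n)^{-2})$. Condition $q$ on its complement. The resulting distribution $q'$ retains the independence properties of $q$, and
\[
\E_{q'}\|UV-A\|^2=O(R_n^2n^{-1}\log n)=O(n^{-1}(\log n)^7).
\]

View matrices as vectors, and let $\bar U,\bar V,\Sigma_U,\Sigma_V$ be the means and covariances under $q'$. The last expectation equals the sum of the squared coefficients of the bi-affine map
\[
(\xi,\xi')\longmapsto(\bar U+\Sigma_U^{1/2}\xi)(\bar V+\Sigma_V^{1/2}\xi')-A .
\]
Let $\mathcal U$ consist of the matrices $\bar U+\Sigma_U^{1/2}\xi$ with $\|\xi\|_\infty\le\log n$ and entries in $[0,R_n]$. Define $\mathcal V$ likewise. On $\mathcal U\times\mathcal V$, we have $\|UV-A\|=O(n^{-1/2}(\log n)^{11/2})\le\delta$. Chebyshev's inequality gives $q(\mathcal U\times\mathcal V)=1-O((\log n)^{-2})$. Now \eqref{eq:DPI} and \eqref{eq:Llow} give the claimed inequality. If the covariances are diagonal, both sets are boxes.
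\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jet}]
The bound $\codim\mathcal J\ge e+f$ is clear, so assume $p>\bar p$.

\emph{Step 1: Schur complement.}
Order the rows of $U$ so that the first $r$ have the largest sums $\sum_ke_{ik}$. Order the columns of $V$ in the same way. Partition $U$, $V$ and $W=UV$ into blocks with upper left corners of size $r\times r$. Since $W_{11}$ is invertible, the Cauchy--Binet formula covers $\mathcal J$ by finitely many open pieces, on each of which $U_{11}$ and $V_{11}$ are invertible after the components are permuted. On such a piece, block elimination gives
\begin{equation}\label{eq:Schur}
\begin{gathered}
W_{22}-W_{21}W_{11}^{-1}W_{12}=PQ,\\
P=U_{22}-U_{21}U_{11}^{-1}U_{12},\qquad
Q=(I-V_{21}W_{11}^{-1}U_{12})(V_{22}-V_{21}V_{11}^{-1}V_{12}).
\end{gathered}
\end{equation}
The first factor of $Q$ is invertible, with determinant $\det(U_{11}V_{11})/\det W_{11}$.

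Let $e'$ and $f'$ be the sums of the exponents over $U_{22}$ and $V_{22}$. Our ordering gives
\begin{equation}\label{eq:avg}
\frac{e'}{M'h}+\frac{f'}{N'h}\le\bar p .
\end{equation}
Fix the other six blocks, which range over a set of codimension at least $e+f-e'-f'$. Then $P$ and $Q$ range over translates of $\mathcal O$-submodules of codimensions $e'$ and $f'$, subject to $t^p\mid PQ$. It suffices to show that this fiber has codimension at least $e'+f'+\rho(p-\bar p)$.

\emph{Step 2: reduction to coordinate submodules.}
For positive weights on the variables, an ideal and its ideal of top-weight forms have the same dimension. Thus replacing equations by top-weight forms of elements of their ideal cannot decrease the dimension of the solution set.

Give all $D$ coefficients of $P_{ik}$ the weight $(h+1)i+k$, and all coefficients of $Q_{kj}$ the weight $(h+1)j-k$. The equations $t^p\mid PQ$ are homogeneous. The top-weight forms of all affine equations satisfied by the translate containing $P$ span an $e'$-dimensional space of linear forms. Each top-weight form involves only one entry of $P$, because distinct entries have distinct weights. The span is stable under composition with multiplication by $t$, which preserves weights. Its zero set is therefore given by conditions $t^{\tilde e_{ik}}\mid P_{ik}$ with $\sum\tilde e_{ik}=e'$. The same argument applies to $Q$. We may thus replace the fiber by
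\[
\mathcal Z=\{(P,Q):t^{\tilde e_{ik}}\mid P_{ik},\ \ t^{\tilde f_{kj}}\mid Q_{kj},\ \ t^p\mid PQ\},
\qquad\sum\tilde e_{ik}=e',\quad\sum\tilde f_{kj}=f'.
\]

\emph{Step 3: Strassen's degeneration.}
Fix an integer $c_0$. Let $\Delta$ be the set of triples $(i,j,k)$ with $i+j+k=c_0$, where $1\le i\le M'$, $1\le j\le N'$ and $1\le k\le h$. Give the coefficients of $P_{ik}$ the weight $C-(i+k-c_0)^2$ and those of $Q_{kj}$ the weight $C-2jk$, with $C$ large. The sum of these weights is $-(i+j+k-c_0)^2$ plus a term independent of $k$. For $(i,j,k)\in\Delta$, the top-weight forms of $t^p\mid(PQ)_{ij}$ therefore express $t^p\mid P_{ik}Q_{kj}$.

This condition imposes the additional codimension $(p-\tilde e_{ik}-\tilde f_{kj})_+$. Distinct triples involve distinct entries, so
\[
\codim\mathcal Z\ge e'+f'+\sum_{(i,j,k)\in\Delta}(p-\tilde e_{ik}-\tilde f_{kj}).
\]
The same bound holds after any relabeling of the three index sets. Averaging over the relabelings and using \eqref{eq:avg} gives $\codim\mathcal Z\ge e'+f'+|\Delta|(p-\bar p)$.

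It remains to choose $c_0$ with $|\Delta|\ge\rho$. The number $|\Delta|$ counts the points of an $N'\times h$ rectangle on $M'$ consecutive antidiagonals. Put $\tau=N'+h-M'$ and $s_0=\min\{h,N'\}$. Then $g(s)=N'h-s(\tau-s)$, and the rectangle has $M'+\tau-1$ antidiagonals. If $\tau\le1$, we can take all $g(0)$ points. If $\tau\ge2s_0$, we can take $M'$ antidiagonals of length $s_0$, which contain $g(s_0)$ points. Otherwise, discard $\tau-1$ antidiagonals alternately from the two corners. They contain at most $1+1+2+2+\cdots=\lfloor\tau^2/4\rfloor$ points, so at least $g(\lfloor\tau/2\rfloor)$ points remain.
\end{proof}

\section{Proof of Theorem~\ref{thm:VB}}\label{app:VB}
\begin{proof}[Proof of (a)]
For fixed $q=q(U)q(V)$, the optimal $q(Z)$ splits each count $(X_l)_{ij}$ multinomially, with probabilities $\pi_{ikj}\propto\exp\E_q\log(u_{ik}v_{kj})$. Hence $\oF_n-nS_n$ is the infimum, over $q$ and probability vectors $(\pi_{ikj})_k$, of
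\[
\mathcal G(q,\pi)=\KL(q\|\varphi)+n\sum_{i,j}\Big[\E_q(UV)_{ij}-A_{ij}
-\hat A_{ij}\sum_k\pi_{ikj}\,\E_q\log\frac{u_{ik}v_{kj}}{\pi_{ikj}A_{ij}}\Big].
\]
Let $\bar U,\bar V$ be the means under $q$. Two applications of Jensen's inequality give
\begin{equation}\label{eq:Jensen}
\mathcal G(q,\pi)\ge\mathcal F(q)-nS_n\ge\KL(q\|\varphi)+L_n(\bar U\bar V).
\end{equation}
By Stirling's formula, uniformly in $s\ge\phi$ and $\beta>0$,
\begin{align}
\KL\big(\Gam(s,\beta)\|\Gam(\phi,\theta)\big)
&=(s-\phi)\frac{\Gamma'(s)}{\Gamma(s)}-\log\frac{\Gamma(s)}{\Gamma(\phi)}+\phi\log\frac\beta\theta+\frac{\theta s}\beta-s\notag\\
&=\phi\log\beta+(\tfrac12-\phi)\log s+\theta s/\beta+O(1).\label{eq:Stirling}
\end{align}

\emph{Upper bound.}
By symmetry, assume $a\le b$. Take an admissible minimizer of size $l$ from Lemma~\ref{lem:adm}. To each of its entries, with value $w^*$ and prior shape $\phi$, assign the distribution $\Gam(\phi+nw^*,n)$. For $k>l$, let $u_{ik}\sim\Gam(\phi_U,n)$, and let $v_{kj}$ follow its prior.

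Both $\E_q(UV)_{ij}$ and $\sum_k\exp\E_q\log(u_{ik}v_{kj})$ equal $A_{ij}+O(1/n)$. With the optimal $\pi$, the second term of $\mathcal G$ is therefore $O(1)$. By \eqref{eq:Stirling}, up to $O(1)$, a positive entry contributes $\frac12\log n$ to the first term, a zero entry contributes $\phi\log n$, and a component $k>l$ contributes $\alpha\log n$. By admissibility, the total is $\Lambda(\phi_U,\phi_V)\log n+O(1)$.

\emph{Lower bound.}
Let $\mathcal G(q,\pi)\le O(\log n)$. Keep $\pi$ fixed, and minimize first over $q(U)$ and then over $q(V)$. This does not increase $\mathcal G$, and it makes the entries independent gamma variables with shapes
\[
s_{ik}=\phi_U+n\sum_j\hat A_{ij}\pi_{ikj},\qquad s'_{kj}=\phi_V+n\sum_i\hat A_{ij}\pi_{ikj}.
\]
Their rates $\beta_k,\beta'_k$ depend only on $k$. Put $a_k=\sum_is_{ik}$ and $b_k=\sum_js'_{kj}$, so that $a_k-b_k=a-b$. The column sums of $\bar U$ are $x_k=a_k/\beta_k$, and the row sums of $\bar V$ are $y_k=b_k/\beta'_k$. With the shapes fixed, $\mathcal G$ equals a constant plus
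\[
\sum_k\big[\theta_Ux_k+\theta_Vy_k+nx_ky_k-a_k\log x_k-b_k\log y_k\big].
\]
This function attains its minimum at positive values, and we choose the rates accordingly. Then
\[
a_k=x_k(\theta_U+ny_k),\qquad b_k=y_k(\theta_V+nx_k),\qquad\text{so}\quad\theta_Ux_k-\theta_Vy_k=a-b .
\]

By \eqref{eq:Jensen} and \eqref{eq:Llow}, $\bar U\bar V\to A$. Thus $x_ky_k$ is bounded, and the last identity shows that $x_k$ and $y_k$ are bounded separately. Evaluate $T_k,\sigma_{ik},\sigma'_{kj}$ at $(\bar U,\bar V)$ with $\nu=n$. Since $s_{ik}=\bar u_{ik}(\theta_U+ny_k)\ge\phi_U$, we have $s_{ik}\asymp\sigma_{ik}$ and $\beta_kx_k\asymp T_k$. By \eqref{eq:Stirling}, the entry $u_{ik}$ contributes
\[
-\phi_U\log x_k+\tfrac12\log T_k-(\tfrac12-\phi_U)\log(T_k/\sigma_{ik})+O(1)
\]
to $\KL(q\|\varphi)$, and similarly for $v_{kj}$. Boundedness of $x_k$ and $y_k$ gives
\begin{equation}\label{eq:scale}
-a\log x_k-b\log y_k\ge-\alpha\log(x_ky_k)-O(1)\ge\alpha\log(\nu/T_k)-O(1).
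\end{equation}
Summing, we obtain $\KL(q\|\varphi)\ge\Psi_n(\bar U,\bar V)-O(1)$. Lemma~\ref{lem:pen}, \eqref{eq:Jensen} and \eqref{eq:Llow} now give $\mathcal G\ge\Lambda(\phi_U,\phi_V)\log n-O(1)$.
\end{proof}

For (b) and (c), put $\eps=n^{-1/2}$. Suppose that $\|UV-A\|=O(\eps)$ on a set $B$, and let $q$ be the prior conditioned on $B$. Then \eqref{eq:Lup} gives
\begin{equation}\label{eq:cond}
\mathcal F(q)-nS_n=-\log\varphi(B)+O(1).
\end{equation}

\begin{proof}[Proof of (b)]
\emph{Upper bound.}
Assume $a\le b$, and take an admissible minimizer of size $l$ for the halved shapes. Restrict each of its entries $w^*$ to $[w^*,w^*+\eps]$. For $k>l$, restrict $u_{ik}$ to $[0,\eps]$ and $v_{kj}$ to $[0,1]$. Up to constants, the prior masses are $\eps$ for a positive entry, $\eps^{\phi}$ for a zero entry, and $\eps^\alpha$ for a component $k>l$. This box has mass $\asymp n^{-\Lambda(\phi_U/2,\phi_V/2)}$, and \eqref{eq:cond} applies.

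\emph{Lower bound.}
Take the box from Lemma~\ref{lem:rect}, which has positive mass. Evaluate $x_k,y_k,T_k,\sigma_{ik},\sigma'_{kj}$ at its upper corner $(U,V)$, with $\nu=1/\delta$. Let $\ell\le u_{ik}$ be the length of the side belonging to $u_{ik}$. Moving along this side changes the $i$th row sum of $UV$ by $\ell y_k$, so $\ell y_k\le C\delta$. The prior mass of the side is at most
\[
Cu_{ik}^{\phi_U-1}\ell\le C' u_{ik}^{\phi_U}/\sigma_{ik}.
\]
Since $u_{ik}\le x_k\sigma_{ik}/T_k$, the negative logarithm of this mass is at least
\[
-\phi_U\log x_k+\log T_k-(1-\phi_U)\log(T_k/\sigma_{ik})-O(1).
\]
The analogous bound holds for $v_{kj}$. As $x_k,y_k=O(R_n)$, inequality \eqref{eq:scale} holds with error $O(\log R_n)$. Summing gives
\[
-\log\varphi(\mathcal U\times\mathcal V)\ge2\Psi_{1/\delta}(U,V)-O(\log\log n),
\]
where $\Psi$ is formed with the halved shapes. Apply Lemma~\ref{lem:pen} and $2\log(1/\delta)=\log n-O(\log\log n)$.
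\end{proof}

\begin{proof}[Proof of (c)]
By symmetry, assume $M\le N$. The claimed coefficient is then $(HM+rN)/2$.

\emph{Upper bound.}
Split one true component into $h+1$ equal parts. This gives a positive factorization $(U^*,V^*)$ of size $H$ with $\rank U^*=r$. Restrict $U$ to the $\eps$-ball around $U^*$. Restrict $V$ to a small fixed ball around $V^*$, with $\|U^*(V-V^*)\|\le\eps$. This product set has mass $\asymp\eps^{HM+rN}$, and \eqref{eq:cond} applies.

\emph{Lower bound.}
Let $\lesssim$ hide constants and powers of $\log n$. Take the sets from Lemma~\ref{lem:rect}, and now let $(U^*,V^*)$ be any point of $\mathcal U\times\mathcal V$. On this product, each of
\[
(U-U^*)V^*,\qquad U^*(V-V^*),\qquad(U-U^*)(V-V^*)
\]
has norm at most $4\delta$. Let $E_U\subset\mathbb R^H$ be the symmetric convex hull of all rows of the matrices $U-U^*$. Define $E_V$ from the columns of the matrices $V-V^*$. Both have non-empty interior, since $\varphi(\mathcal U\times\mathcal V)>0$.

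Choose an invertible $r\times r$ submatrix of $A$. Let $U_1$ and $V_1$ consist of the corresponding rows of $U^*$ and columns of $V^*$. Then $(U_1V_1)^{-1}$ is bounded, and $\Pi=V_1(U_1V_1)^{-1}U_1$ is a projection of rank $r$. The matrix $G=I+\delta^{-1}\Pi$ has determinant at least $\delta^{-r}$. The three norm bounds give
\[
|x^{\top}Gy|\lesssim\delta,\qquad\|Gy\|\lesssim1\qquad(x\in E_U,\ y\in E_V).
\]
Write $|\cdot|$ for volume. The second estimate gives $|E_V|\lesssim\delta^r$. By the Blaschke--Santal\'o inequality, the volumes of a symmetric convex body and its polar have a bounded product. The first estimate therefore gives $|E_U||E_V|\lesssim\delta^{H+r}$. The prior density is bounded because $\phi_U,\phi_V\ge1$. Hence
\[
\varphi(\mathcal U\times\mathcal V)\lesssim|E_U|^M|E_V|^N=(|E_U||E_V|)^M|E_V|^{N-M}\lesssim\delta^{HM+rN}.
\]
Lemma~\ref{lem:rect} completes the proof.
\end{proof}

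\section{Proofs of Theorems~\ref{thm:Bayes} and \ref{thm:gap}}\label{app:Bayes}
\begin{proof}[Proof of Theorem~\ref{thm:Bayes}]
Put $c=\min\{\alpha h,\rho\}$. By Lemma~\ref{lem:mass}, it suffices to estimate $\mu_A$.

\emph{Step 1: the bound for every truth.}
Let $r_0=\rank V_0$, $0\le s\le\min\{h,N-r_0\}$ and $\ell=r_0+s$. Replace one true component $(u,v)$ by $h+1$ components $(u/(h+1),v+\xi_j)$. Choose the $\xi_j$ small, with sum zero, so that they span an $s$-dimensional space meeting the row space of $V_0$ only in $0$. This gives a positive factorization of size $H$ whose right factor has rank $\ell$.

The matrices $V$ of rank $\ell$ whose row space contains that of $V_0$ form a manifold of dimension $s(N-\ell)+H\ell$. Over it, the solutions $U$ of $UV=A$ form an affine bundle with fibers of dimension $M(H-\ell)$. Hence $\{UV=A\}$ contains a manifold through a positive point, of codimension
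\begin{equation}\label{eq:codim}
(H-s)(N-\ell)+M\ell .
\end{equation}
For $r_0=r$, this equals $d+g(s)$. Let $s$ minimize $g$. If $H-s\le M$, then \eqref{eq:codim} is non-decreasing in $r_0$, so it is at most $d+\rho$. If $H-s>M$, then $s=N'$, since otherwise $g(s+1)-g(s)=M'-(h-s)-(N'-s)+1<0$. In that case $d+\rho=MN$, and the choice $s=\min\{h,N-r_0\}$ makes \eqref{eq:codim} at most $MN$. A tubular neighborhood now gives $\mu_A(\eps)\ge C^{-1}\eps^{d+\rho}$.

Next, apply this bound with $h=0$ to the first $r$ components, and require $x_ky_k\le\eps/C$ for the others. Each such event has probability $\asymp\eps^\alpha$ if $a\ne b$, and $\asymp\eps^\alpha\log(1/\eps)$ if $a=b$. Thus
\begin{equation}\label{eq:dead}
\mu_A(\eps)\ge C^{-1}\eps^{d+\alpha h},\quad\text{with an extra factor $(\log1/\eps)^h$ if }a=b .
\end{equation}
This proves $\lambda\le\overline\lambda$.

\emph{Step 2: shapes at least one.}
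From now on, $\rank A=r$. Where $U_{11},V_{11},W_{11}$ are invertible, the matrices
\[
U_{11},\ U_{12},\ V_{21},\ W_{11},\ W_{12},\ W_{21},\ P,\ Q
\]
from \eqref{eq:Schur} form analytic coordinates. Indeed, one recovers $V_{11}$ from $W_{11}$, then $V_{12}$ and $U_{21}$ from $W_{12}$ and $W_{21}$, and finally $U_{22}$ and $V_{22}$. By the Cauchy--Binet formula, these charts and their permutations cover $\{\rank UV\ge r\}$. The three $W$-blocks have $d$ entries in total. Near $\{UV=A\}$, the norm $\|UV-A\|$ is comparable to $\|PQ\|$ plus the distance of these blocks from those of $A$.

At the positive factorization of Step 1 with $s=0$, we have $P=0$ and $Q=0$. Theorem~\ref{thm:AW} gives, for all shapes,
\begin{equation}\label{eq:active}
\mu_A(\eps)\ge C^{-1}\eps^{d+\rho}(\log1/\eps)^{m_0-1}.
\end{equation}
If $\phi_U,\phi_V\ge1$, the prior density is bounded. Then \eqref{eq:trunc}, a finite cover by charts, and Theorem~\ref{thm:AW} give the reverse inequality. In this case $h=0$ or $\alpha h>\rho$, because $\rho\le h\min\{M',N'\}$. This proves the last assertion of the theorem.

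\emph{Step 3: averaging over the truth.}
Let $\mathcal I(U,V)$ be the vector of $(r+1)\times(r+1)$ minors of $UV$. Let $B$ be a closed ball of matrices on which no $r\times r$ minor vanishes, and let $B'$ be the concentric ball of half its radius. Countably many such $B'$ cover almost all of $\mathcal R$. By Fubini's theorem and \eqref{eq:trunc}, for small $\eps$,
\[
\int_{\mathcal R\cap B'}\mu_A(\eps)\,dA\le C\eps^d\,\Theta(C\eps),\qquad
\Theta(\eps)=\varphi(UV\in B,\ \|\mathcal I\|\le\eps,\ \text{all entries}\le R).
\]
We shall prove, for an integer $m'\ge1$, that
\begin{equation}\label{eq:tube}
\Theta(\eps)\le C\eps^c(\log1/\eps)^{m'-1}.
\end{equation}
Fatou's lemma then gives $\liminf_{\eps\to0}\mu_A(\eps)\eps^{-d-c}(\log1/\eps)^{1-m'}<\infty$ for almost every $A$. Together with Step 1 and Lemma~\ref{lem:mass}, this yields $\lambda=\overline\lambda$ and $m\le m'$. If $\rho=0$, then \eqref{eq:tube} is trivial with $m'=1=m_0$. Assume henceforth that $\rho>0$.

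\emph{Step 4: resolution.}
Take a log resolution, defined over $\mathbb R$, of the ideal $(\mathcal I)\prod u_{ik}\prod v_{kj}$ on $\mathcal X$ that is an isomorphism off its zero set \cite{Hironaka}. Let $E$ be a component of the resulting normal crossing divisor. Denote by $p,e_{ik},f_{kj}$ the orders of $(\mathcal I),u_{ik},v_{kj}$ along $E$, and define $e,f,\bar p$ as in Lemma~\ref{lem:jet}. Write the order of the Jacobian along $E$ as $e+f+\gamma-1$.

By \cite[Theorem 2.1]{ELM}, the arcs with contact order one along $E$ and zero along the other components map onto a cylinder whose codimension is the order of the Jacobian plus one. For large $D$, their images reduce modulo $t^D$ into $\mathcal J$. Thus $\codim\mathcal J\le e+f+\gamma$, and Lemma~\ref{lem:jet} gives $\gamma\ge\rho(p-\bar p)_+$.

Let $z_E$ be a local equation of $E$. Near a real point of the resolution, $\|\mathcal I\|\asymp\prod_E|z_E|^{p_E}$. The pulled-back prior is at most $C\prod_E|z_E|^{\omega_E-1}dz$, where, for each $E$,
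\begin{equation}\label{eq:omega}
\omega=\gamma+\phi_Ue+\phi_Vf\ \ge\ \rho(p-\bar p)_++\alpha h\bar p\ \ge\ cp .
\end{equation}
Also $\omega>0$, since $\gamma\ge0$ and $e+f+\gamma\ge1$. Call $E$ \emph{critical} if $\omega=cp$; then $p>0$. The set defining $\Theta$ lies in a fixed compact subset of $\mathcal X$. Integrating the monomials in finitely many charts proves \eqref{eq:tube} for any $m'\ge1$ that bounds the number of critical divisors through a real point.

\emph{Step 5: the multiplicity when $\alpha h>\rho$.}
Equality in \eqref{eq:omega} forces $e=f=0$ and $\gamma=\rho p$. Suppose that $j\ge1$ critical divisors meet at a real point. Near its image, the Lebesgue volume of $\{\|\mathcal I\|\le\eps\}$ is then at least $C^{-1}\eps^\rho(\log1/\eps)^{j-1}$. In the charts of Step 2, $\|\mathcal I\|\asymp\|PQ\|$ locally, so Theorem~\ref{thm:AW} gives $j\le m_0$. Together with \eqref{eq:active}, this proves $m=m_0$.

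\emph{Step 6: the multiplicity when $\alpha h<\rho$.}
Equality in \eqref{eq:omega} now forces $\bar p=p$ and $\gamma=0$. It also forces $f=0$ if $a<b$, and $e=0$ if $a>b$. Since $\codim\mathcal J\le e+f$, the set $\mathcal J$ is dense in the linear space $\{t^{e_{ik}}\mid u_{ik},\ t^{f_{kj}}\mid v_{kj}\}$. Regard $(e_{ik},f_{kj})$ as weights of the variables. It follows that each monomial of an $(r+1)\times(r+1)$ minor of $UV$ has weight at least $p$, and that each $r\times r$ minor has a monomial of weight zero. By the Cauchy--Binet formula, the monomials of a minor are exactly the products $\prod_su_{i_sk_s}v_{k_sj_s}$ that use each of its rows and columns once and have distinct $k_s$.

Given $(i,j)$, take a monomial of weight zero in an $r\times r$ minor that avoids row $i$ and column $j$. Let $K$ be its set of inner indices. Multiplying by $u_{ik}v_{kj}$ shows that $e_{ik}+f_{kj}\ge p$ for $k\notin K$. Thus $\sum_k(e_{ik}+f_{kj})\ge hp$. The average of this sum over $(i,j)$ is $h\bar p=hp$, so equality always holds:
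\[
e_{ik}+f_{kj}=0\quad(k\in K),\qquad e_{ik}+f_{kj}=p\quad(k\notin K).
\]
In particular, $i$ can replace any row index of the monomial, and $j$ any column index, without changing its weight or $K$. Hence the same $K$ works for all $(i,j)$. For a given $K$, the weight vectors therefore lie in a linear space of dimension $h+1$, parametrized by $p$ and $(e_{1k})_{k\notin K}$. If $a\ne b$, they lie on a line.

Critical divisors that meet have the same $K$. Indeed, at the image of a common point, every component outside the intersection of their sets $K$ contributes zero to $UV$, whereas $\rank UV\ge r$.

Their weight vectors are also linearly independent. To see this, take a general complex point of their intersection $\{z_1=\dots=z_j=0\}$, which lies on no other component of the divisor. Since $\gamma=0$ for each of them, the wedge product of all $du_{ik}/u_{ik}$ and $dv_{kj}/v_{kj}$ is a unit multiple of
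\[
\frac{dz_1}{z_1}\wedge\dots\wedge\frac{dz_j}{z_j}\wedge dz_{j+1}\wedge\cdots .
\]
The matrix relating these two lists of one-forms is thus invertible at the point, and its first $j$ columns there are the weight vectors. We may therefore take $m'=h+1$ if $a=b$, and $m'=1$ otherwise. Inequality \eqref{eq:dead} gives the matching lower bound for $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Subtract the expansion of Lemma~\ref{lem:mass} from those of Theorem~\ref{thm:VB}, and use Theorem~\ref{thm:Bayes}. The closed forms follow from $r(M+N)-d=r^2$. For the inequality at every truth, use $\lambda\le\overline\lambda$ and $m\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Fix a zero pattern of size $l$ with $n_+$ non-zero entries. Each component can be rescaled without changing the product, so the products with this pattern form a semialgebraic set of dimension at most $n_+-l$. For almost every $A\in\mathcal R$, every factorization therefore has $n_+\ge d+l$. Its value in \eqref{eq:Lambda} is
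\[
l(M+N)\phi+(\tfrac12-\phi)n_++(H-l)\alpha\ \ge\ l(M+N)\phi+(\tfrac12-\phi)(d+l)+(H-l)\alpha .
\]
The right side is strictly increasing in $l\ge r$. Setting $l=r$ and subtracting $\overline\lambda$ gives the bound. Equality means $l=r$ and $n_+=d+r$, that is, $r(r-1)$ zeros. For $r=1$, no zero is needed. For $r=2$, take as columns of $U$ generators of the two extreme rays of the cone of non-negative vectors in the column space of $A$. Each has a zero entry.
\end{proof}

\end{document}
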